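# The Sample Cost of Sparse Interventions on Monotone Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much observational data is needed to learn personalized interventions that alter few of $d$ covariates. We use the regression model of Mueller et al. (2017), with Gaussian noise of known variance and a covariate density between two fixed constants. The outcome function is bounded, $d$-Lipschitz and nondecreasing in every covariate. A learner that may alter $K$ covariates is compared, at fixed accuracy, with the best intervention on $k\le K$ covariates. For $K\le d^{0.99}$, the logarithm of the minimax sample size lies between constant multiples of $W$ and $W\log d$, where
$$W=\min\Big\{d,\ \frac{kd\log d}{K+\sqrt d}\Big\}.$$
The lower bound holds for every algorithm, even without noise. We also study the goal of lifting almost everyone in a uniform population nearly to its top percentile of outcomes. When $Cd/\log d\le K\le cd$, this takes $\exp(\Theta(d/K))$ samples, and a linear-time algorithm attains the bound.

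## 1 Introduction

Advice drawn from data is most useful when it asks for few changes. Mueller et al. (2017) formalize this using an IID dataset $\mathcal D_n=\{(x^{(j)},y^{(j)})\}_{j=1}^n$ from the model
$$Y=f(X)+\sigma\xi,\qquad X\in[0,1]^d,\qquad \xi\sim N(0,1)\text{ independent of }X. \tag{1}$$
An intervention replaces the covariates $x$ of an individual by $T(x)$ and leaves $f$ unchanged. Their method chooses a sparse $T(x)$ by maximizing a lower posterior quantile of the gain $f(T(x))-f(x)$. Their Theorem 1 bounds the error of this objective by a posterior contraction rate raised to the power $1/[2(d+1)]$.

An exponent of order $1/d$ calls for a dataset exponentially large in $d$. There are three reasons to hope for better. Choosing a good intervention may be easier than evaluating all of them. The analyst often knows the beneficial direction of each covariate, and needs only to learn which covariates matter for whom. A learner might also make up for missing knowledge by recommending more changes than an informed adviser would.

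We determine how far these three considerations can reduce the sample size. This paper provides: (1) a lower bound for all learners, including those allowed many more changes than the benchmark, (2) an algorithm for monotone Lipschitz outcomes that matches it up to logarithmic factors in the exponent, (3) an exponent that is tight up to constants for reaching the top outcomes of a uniform population, when $Cd/\log d\le K\le cd$.

## 2 Related Work

Predicting a monotone Boolean function to constant accuracy from uniform examples takes $\exp(\widetilde\Theta(\sqrt d))$ samples (Bshouty and Tamon, 1996; Blum et al., 1998). Black (2024) treats continuous product distributions, where error $\epsilon$ costs $\exp(\widetilde\Theta(\min\{\sqrt d/\epsilon,d\}))$. These results do not settle our question. An intervention selects one of $\binom dk$ modified points, so the direct reduction to prediction asks for error at most $1/\binom dk$. Already at $k=1$, that costs $\exp(\Omega(d))$ samples.

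Sparse improving changes have been studied when $f$ can be queried. Blanc et al. (2022a) give query-optimal algorithms for counterfactuals of monotone models. For product populations, Etesami et al. (2020) use polynomially many queries to move a random point into any set of constant probability with $O(\sqrt d)$ changes. Our Theorem 3 shows that polynomially many observations require $\Omega(d/\log d)$ changes. The closest lower bounds from samples that we know concern certificates (Blanc et al., 2022b) and finding one global optimum (Balkanski et al., 2017).

Several of our tools are borrowed. The hard instances are smoothed random DNFs in the style of Talagrand (1996) and Blum et al. (1998). The first algorithm uses low-degree estimation (Linial et al., 1993) and Hermite estimates of powers (see Cai and Low, 2011). The second is related to the influential coalitions of Kahn et al. (1988). Its analysis pairs a Russo-type formula with Friedgut's theorem, as in Dinur and Safra (2005), and handles continuous covariates through binary digits, as in Bourgain et al. (1992) and Keller (2011).

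## 3 Methods

A *$K$-sparse learner* receives $\mathcal D_n$ and a new individual $X$ from the same population. It returns a possibly random $T(X)\in[0,1]^d$ with $\|T(X)-X\|_0\le K$. Unless stated otherwise, probabilities average over the data, the individual and the learner's randomness.

### 3.1 Matching the Best Sparse Intervention

For $1\le k\le K\le d$, define
$$f_k(x)=\max_{\|z-x\|_0\le k}f(z).$$
This is the outcome of the optimal $k$-sparse personalized intervention. The *regret* of a learner is $\mathbb E\,(f_k(X)-f(T(X)))_+$. Our bounds depend on $K$ through
$$\delta=(K+\sqrt d)/d .$$

### 3.2 Reaching the Top of the Population

The optimum above may be an outcome that almost nobody attains naturally. Another goal is to reproduce outcomes that are already fairly common. We say a learner *$\epsilon$-lifts* the population if, for every level $q$,
$$\Pr(f(X)\ge q)\ge\epsilon\quad\Longrightarrow\quad \Pr\big(f(T(X))\ge q-\epsilon\big)\ge1-\epsilon .$$

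## 4 Algorithms

Both algorithms only raise covariates, so neither can lower a monotone $f$. Their parameters are set in §S1.

The first works on a grid. Write $\bar x_i=\max\{1,\lceil Mx_i\rceil\}\in[M]$. For $u\in[M]^d$, let $u^S$ be $u$ with the coordinates in $S$ set to $M$. A *$t$-push* of $u$ acts independently on each coordinate: with probability $t$, it replaces $u_i$ by the maximum of $u_i$ and a fresh uniform element of $[M]$.

A pushed observation has an expected outcome at least as good as the original. Regressing the original outcomes on the pushed covariates therefore gives a conservative score, which is also much smoother than $f$. We apply this idea to a high power of $f$, so that even a small chance of a good original outcome registers.

Let $H_m(y)=\mathbb E_\xi(y+\mathrm i\sigma\xi)^m$, a real Hermite polynomial. Let $\{\psi_\omega\}$ be the product orthonormal basis for pushed uniform vectors constructed in Lemma 3. The *degree* of $\psi_\omega$ is its number of nonconstant factors.

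> **Push-and-Score Algorithm**
>
> 1. Draw a $t$-push $z^{(j)}$ of each $\bar x^{(j)}$, and form
> $$\widehat\Gamma=\sum_{\deg\psi_\omega\le D}\Big(\frac1n\sum_{j}H_m(y^{(j)})\,\psi_\omega(z^{(j)})\Big)\psi_\omega .$$
> 2. Given a new $x$, let $z$ be a $t$-push of $\bar x$ if $K\ge\max\{2k,\sqrt d\}$, and let $z=\bar x$ otherwise. If $\|z-\bar x\|_0>K/2$, return $x$.
> 3. Choose $\widehat S(z)\in\arg\max_{|S|=k}\widehat\Gamma(z^S)$ and put $z'=z^{\widehat S(z)}$.
> 4. **Return** $x$ with $x_i$ replaced by $z'_i/M$ wherever $z_i'\ne\bar x_i$.

The second algorithm fixes the covariates that are visibly high among successful individuals. It then raises others at random, favoring those on which the new individual is especially low.

> **Screen-and-Raise Algorithm**
>
> 1. Split the data into $n_0$ batches of size $B$. Keep the observation with the largest outcome in each, breaking ties at random.
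> 2. Let $\mathcal I$ contain the covariates whose average over the kept observations is at least $1/2+\tau/2$.
> 3. Given a new $x$, independently keep each $x_i$ with probability $(1+t)(x_i/e)^t$, and otherwise set it to $1$. Then set all covariates in $\mathcal I$ to $1$.
> 4. **Return** the result if at most $K$ covariates changed, and $x$ otherwise.

## 5 Theoretical Results

We use the following conditions:

- (A1) The unknown density of $X$ lies in $[a,b]$, for known constants $0<a\le1\le b$ that do not depend on $d$.
- (A2) Model (1) holds with a known constant $\sigma\ge0$.
- (A3) $f:[0,1]^d\to[0,1]$ is Borel and nondecreasing in each covariate.
- (A4) $f$ is $d$-Lipschitz in the Euclidean norm.

For $\epsilon\in(0,1)$, let $N_\epsilon(d,k,K)$ be the least $n$ at which some $K$-sparse learner has regret at most $\epsilon$ throughout (A1)–(A4). Proofs are in §S1.

**Theorem 1.** *For each $\eta\in(0,1/2)$ there are $c,\delta_0>0$ with the following property. Whenever $1\le k\le K$ and $\delta\le\delta_0$, there is a prior over functions satisfying (A3)–(A4) such that, for the uniform population and any $\sigma\ge0$,*
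$$\mathbb E f_k(X)\ge1-\eta\qquad\text{and}\qquad\mathbb Ef(T(X))\le\eta$$
*for every $K$-sparse learner with*
$$\log n\le c\min\Big\{d,\ \frac k\delta\log\frac1\delta\Big\}.$$
*Here the expectations also average over the prior.*

Thus $k$ changes would give nearly everyone the best possible outcome, while $K$ learned changes accomplish almost nothing. The learner may know the prior. In particular, the bound covers the $K$-sparse rule of Mueller et al. for every choice of regressor and quantile.

**Theorem 2.** *Assume (A1)–(A4), $d\ge3$ and $1\le k\le K\le d$. The Push-and-Score Algorithm attains regret at most $\epsilon$ with*
$$\log n\le C\min\Big\{d,\ \frac k\delta\log d\Big\}\log d+Ck\log^2d,$$
*where $C$ depends only on $\epsilon,a,b,\sigma$.*

If $K\le d^{1-\gamma}$ for a fixed $\gamma>0$, then $\log(1/\delta)\asymp\log d$, and the last term in Theorem 2 is absorbed by the first. For all large $d$, the two theorems give
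$$cW\le\log N_\epsilon(d,k,K)\le CW\log d, \tag{2}$$
with constants depending only on $\epsilon,\gamma,a,b,\sigma$. Three cases illustrate the trade-off:

| Benchmark $k$ | Budget $K$ | Order of $W$ |
|---|---|---|
| $1$ | any $K\le\sqrt d$ | $\sqrt d\log d$ |
| $\sqrt d$ | $\sqrt d$ | $d$ |
| $1$ | $d^{0.9}$ | $d^{0.1}\log d$ |

Monotonicity therefore permits subexponential samples for very sparse benchmarks. At $k=K\approx\sqrt d$, exponential dependence on $d$ is unavoidable.

**Theorem 3.** *Let the population be uniform and assume (A2)–(A3).*

*(a) For $\epsilon\in(0,1/2)$ there is $C=C(\epsilon,\sigma)$ such that, if $Cd/\log d\le K\le d$, the Screen-and-Raise Algorithm $\epsilon$-lifts the population with $n\le\exp(Cd/K)$ samples and $O(nd)$ arithmetic operations.*

*(b) There is an absolute $c>0$ such that, if $\sqrt d\le K\le cd$ and $n\le\exp(cd/K)$, then for every $K$-sparse learner some $f$ satisfying (A3)–(A4) has*
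$$\Pr(f(X)=1)\ge0.01\qquad\text{and}\qquad\Pr(f(T(X))>0)\le0.2 .$$

For fixed $\epsilon\le0.01$, the two parts match up to a constant in the exponent. When $K$ is a fixed fraction of $d$, the sample size does not depend on $d$, although prediction needs $\exp(\Omega(\sqrt d))$ samples.

Personalization is essential in part (a). For $f(x)=\mathbf 1\{\min_i x_i\ge1/d\}$, at least a quarter of the population has outcome $1$. A global policy acting on a fixed set of $K\le d/2$ covariates reaches that outcome with probability at most $(1-1/d)^{d-K}\le e^{-1/2}$.

## 6 Discussion

For monotone outcomes, a larger intervention can substitute for data at the rate given by (2). With polynomially many samples, Theorem 1 shows that matching even the best single change requires $K=\Omega(d\log\log d/\log d)$. Guarantees for short lists of recommendations must therefore rest on more structure than (A1)–(A4).

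We have not closed the factor $\log d$ in (2). Our upper bounds also assume known directions of benefit and exactly realized interventions, and Push-and-Score does not run in polynomial time.

---

# Supplementary Material

## S1 Proofs

### Notation and Definitions

Logarithms are natural, and parameters are local to each theorem's proof. The *total influence* of a $\{0,1\}$-valued function of independent fair bits is the sum, over bits, of the probability that flipping that bit changes the function.

**Theorem 4** (Friedgut, 1998). *For $\beta\in(0,1)$, a Boolean function of finitely many fair bits with total influence at most $I$ agrees, except with probability $\beta$, with a Boolean function of at most $\exp(C_0I/\beta)$ bits. The constant $C_0$ is absolute.*

After enlarging $C_0$, this holds for countably many bits. Freeze all sufficiently late bits at random values. The expected total influence is at most $I$, and the expected distance from the original function is arbitrarily small. By Markov's inequality, some freezing has influence at most $3I$ and distance at most $\beta/2$. Apply Theorem 4 to it with error $\beta/2$.

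### Proof of Theorem 1

Put
$$h=\sqrt{d/\eta},\qquad \kappa=6/\sqrt\eta,\qquad z_-=\lceil d/2-h\rceil,\qquad z_+=\lfloor d/2+h\rfloor+K .$$
For small $\delta_0$ we have $K,h\le d/20$, and $d\ge\delta^{-2}$ is large.

Given an integer $1\le w\le d/10$, form a random family $\mathcal R$ by including each $w$-subset of $[d]$ independently with probability
$$\pi=\frac\eta2\binom{z_+}{w}^{-1}.$$
Let $\phi(u)=\min\{1,\,d(u-1/2)_+\}$, and define
$$\phi_R(x)=\min_{i\in R}\phi(x_i),\qquad f(x)=\max_{R\in\mathcal R}\phi_R(x),$$
with $f=0$ if $\mathcal R$ is empty. This function satisfies (A3)–(A4).

Choose
$$w=\Big\lfloor\min\Big\{\frac d{10},\ \frac{k\log(1/\delta)}{4\kappa\delta}\Big\}\Big\rfloor .$$
Since $k\le\delta d$, we have $w/k\ge\delta^{-1/2}$ for small $\delta_0$. Therefore
$$\binom wk e^{-\kappa\delta w}\ge\delta^{-k/2}\delta^{k/4}\ge\delta^{-1/4}.$$
For small $\delta_0$, Lemma 2 below now gives $\mathbb Ef_k(X)\ge1-\eta$. If $n\le e^{w/50}$, Lemma 1 gives
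$$\mathbb Ef(T(X))\le3\eta/4+8e^{-w/100}\le\eta .\qquad\blacksquare$$

Both lemmas hold for every $1\le w\le d/10$. Write $V(x)=\{i:x_i>1/2\}$, so that $\phi_R(x)>0$ exactly when $R\subseteq V(x)$. For independent uniform $X,X'$, Hoeffding's inequality and $z_+\ge d/2$ give
$$\Pr\big(|V(X)\cap V(X')|>0.3d\big)\le e^{-d/200}\le e^{-w/20},\qquad
\pi\binom{\lfloor0.35d\rfloor}{w}\le0.7^w\le e^{-w/20}. \tag{3}$$

**Lemma 1.** *Under this prior, every $K$-sparse learner satisfies*
$$\Pr(f(T(X))>0)\le3\eta/4+2(n+1)^2e^{-w/20}.$$

*Proof.* Consider the event that $|V(X)|\le d/2+h$ and that the sets $V(X),V(x^{(1)}),\dots,V(x^{(n)})$ have pairwise intersections of size at most $0.3d$. By Chebyshev's inequality and (3), it fails with probability at most $\eta/4+(n+1)^2e^{-w/20}$. Condition on covariates in this event, on the noise, and on the learner's randomness. All are independent of $\mathcal R$.

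Group the $w$-subsets $R$ into classes according to their *signature* $(\phi_R(x^{(j)}))_{j\le n}$. The counts $|\mathcal R\cap\mathcal C|$ over classes $\mathcal C$ determine the observed outcomes, and hence $T(X)$. Given these counts, $\mathcal R\cap\mathcal C$ is a uniform subset of $\mathcal C$ of the given size. Consequently
$$\mathbb E\,\#\{R\in\mathcal R\cap\mathcal C:R\subseteq V(T(X))\}\le\pi\max_{\|z-X\|_0\le K}\#\{R\in\mathcal C:R\subseteq V(z)\}.$$
We sum the right side over three kinds of classes.

- The zero signature contributes at most $\pi\binom{z_+}w=\eta/2$.
- A signature that is nonzero only at $j$ contributes at most $e^{-w/20}$, because $|V(z)\cap V(x^{(j)})|\le0.35d$. There are at most $1+r_j$ such signatures, where $r_j$ counts the coordinates of $x^{(j)}$ in $(1/2,1/2+1/d)$. Unconditionally, $\mathbb Er_j=1$.
- Sets whose signature has two or more nonzero entries lie in a pairwise intersection. Together they contribute at most $\binom n2e^{-w/20}$.

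Average over the covariates and use $2n+\binom n2\le(n+1)^2$. The claim follows from Markov's inequality. $\blacksquare$

**Lemma 2.** *For $0\le k\le w$, with $f_0=f$,*
$$\Pr(f_k(X)=1)\ge\Big(1-\frac\eta2\Big)\Big(1-\exp\Big[-\frac\eta2\binom wke^{-\kappa\delta w}\Big]\Big).$$

*Proof.* Let $V_1=\{i:\phi(X_i)=1\}$. Then $\mathbb E(|V_1|-d/2)^2\le d/4+1\le d/2$. So with probability at least $1-\eta/2$, both $V_1$ and its complement have at least $z_-$ elements. In that case, the number of $w$-sets with exactly $k$ elements outside $V_1$ is at least
$$\binom{z_-}{w-k}\binom{z_-}k\ge\binom{z_-}w\binom wk .$$
If any of them belongs to $\mathcal R$, then $f_k(X)=1$.

We have $z_--w\ge d/3$ and $z_+-z_-\le2\delta d/\sqrt\eta$, so
$$\binom{z_+}w\Big/\binom{z_-}w\le\Big(1+\frac{z_+-z_-}{z_--w}\Big)^w\le e^{\kappa\delta w}.$$
Independence of the inclusions in $\mathcal R$ finishes the proof. $\blacksquare$

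### Proof of Theorem 2

Set
$$\eta=\frac{\epsilon}{7b},\qquad M=\lceil d^{3/2}/\eta\rceil,\qquad \theta=\eta a(2d)^{-k}.$$
Let $m$ be the least integer with $(1-\eta)^m\le\theta/(2b)$. Take $t=\eta K/(2d)$ if $K\ge\max\{2k,\sqrt d\}$, and $t=\eta/\sqrt d$ otherwise. Finally, put
$$\tau=\theta\eta^m/4,\qquad \zeta=\eta\tau^2(dM)^{-k},\qquad v=(1+2\sigma\sqrt{2m})^{2m},$$
$$D=\Big\lceil\frac3t\log\frac{2b^2}\zeta\Big\rceil,\qquad n=\Big\lceil\frac{2bv\,(dM)^{\min\{D,d\}}}{\zeta}\Big\rceil .$$

Both $m$ and $\log(1/\zeta)$ are $O(k\log d)$, and $\log v=O(k\log^2d)$. We have $t\ge\eta\delta/4$ unless $\sqrt d\le K<2k$, in which case $k/\delta\ge d/4$. In all cases $\min\{D,d\}=O(\min\{d,(k/\delta)\log d\})$, so $n$ has the stated size.

Define $F(u)=f(u/M)$ and $F_k(u)=\max_{|S|=k}F(u^S)$. By (A3)–(A4),
$$F(\bar x)-\eta\le f(x)\le F(\bar x),\qquad f_k(x)\le F_k(\bar x). \tag{4}$$
Let $U$ be uniform on $[M]^d$ and let $Z$ be its $t$-push, both independent of $\widehat\Gamma$. Lemma 4 below shows that
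$$\mathbb E\big(F_k(U)-F(Z^{\widehat S(Z)})\big)_+\le4\eta . \tag{5}$$
We first bound the regret when the new individual is uniform, while the data still come from the true population.

Suppose $K\ge\max\{2k,\sqrt d\}$. By Markov's inequality, Step 2 returns $x$ early with probability at most $\eta$. Otherwise the output changes at most $K/2+k\le K$ covariates and rounds to $z'$. By (4) and (5), the regret is at most $6\eta$.

In the remaining case the output changes at most $k$ covariates. By Lemma 3, the laws of $U$ and $Z$ are within $\eta$ in total variation. Given $\widehat\Gamma$, the function $r(z)=F_k(z)-F(z^{\widehat S(z)})$ takes values in $[0,1]$, as does $F_k$. Hence
$$\mathbb Er(U)\le\eta+\mathbb Er(Z)\le\eta+\mathbb E[F_k(Z)-F_k(U)]+4\eta\le6\eta .$$
By (4), the regret is at most $7\eta$.

Drawing the new individual from the true population multiplies these bounds by at most $b$. $\blacksquare$

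For the two lemmas, define
$$g(u)=M^d\,\mathbb E\big[f(X)^m\mathbf 1\{\bar X=u\}\big],\qquad\Gamma(z)=\mathbb E[g(U)\mid Z=z].$$
By (A1), (4) and $U\le Z$,
$$a(F(u)-\eta)_+^m\le g(u)\le bF(u)^m,\qquad\Gamma(z)\le bF(z)^m . \tag{6}$$
Each $Z_i$ has law $\nu(j)=\frac1M\big(1+t\frac{2j-1-M}M\big)$. Thus $|M\nu(j)-1|\le t\le1/2$, and
$$\nu(M)\ge1/M,\qquad\Pr(U_i=M\mid Z_i=M)\ge1/2 . \tag{7}$$

**Lemma 3.** *The laws of $U$ and $Z$ are within $t\sqrt d$ in total variation, and $\mathbb E(\widehat\Gamma(Z)-\Gamma(Z))^2\le\zeta$.*

*Proof.* The Kullback–Leibler divergence of $\nu$ from uniform is at most the $\chi^2$-divergence, which is at most $t^2$. Pinsker's inequality gives the first claim.

For $u<j$ we have $\Pr(U_1=u,Z_1=j)=t/M^2$. Also $\Pr(U_1=j\mid Z_1=j)\ge(1-t)/(1+t)\ge1/3$. Write each conditional variance as a sum over pairs of values, and keep only the pairs containing $j$. For any function $\varphi$ on $[M]$, this gives
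$$\mathbb E\operatorname{Var}(\varphi(U_1)\mid Z_1)\ge\frac t{3M^2}\sum_{u<j}(\varphi(u)-\varphi(j))^2=\frac t3\operatorname{Var}\varphi(U_1).$$
So the map $\varphi\mapsto\mathbb E[\varphi(U_1)\mid Z_1]$ preserves constants and means, and its other squared singular values are at most $1-t/3$.

Let $\psi_0=1,\psi_1,\dots,\psi_{M-1}$ be its singular basis in $L^2(\nu)$, and set $\psi_\omega(z)=\prod_i\psi_{\omega_i}(z_i)$. Singular values multiply across coordinates. Since $0\le g\le b$, the part of $\Gamma$ of degree above $D$ has squared norm at most $b^2e^{-tD/3}\le\zeta/2$.

For independent standard normals $\xi,\xi'$, the variable $\xi+\mathrm i\xi'$ is rotation invariant, so all its positive powers have mean zero. Thus $\mathbb E[H_m(Y)\mid X]=f(X)^m$. The inequalities of Jensen and Minkowski give $\mathbb E[H_m(Y)^2\mid X]\le v$.

Each estimated coefficient therefore has mean $\mathbb E[g(U)\psi_\omega(Z)]=\mathbb E[\Gamma(Z)\psi_\omega(Z)]$. Its variance is at most $bv/n$, because the law of $z^{(j)}$ is at most $b\,\nu^{\otimes d}$. There are at most $(dM)^{\min\{D,d\}}$ coefficients, so their variances sum to at most $\zeta/2$. $\blacksquare$

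**Lemma 4.** *Inequality (5) holds.*

*Proof.* Fix $S$ with $|S|=k$. Given $Z$, the coordinates of $U$ are independent, and the law of $U_i$ depends only on $Z_i$. By (7),
$$\Gamma(Z^S)\ge2^{-k}\,\mathbb E[g(U^S)\mid Z].$$
The ratio $g(U^S)/\mathbb E[g(U^S)\mid Z]$, with $0/0=0$, has mean at most one. It exceeds $d^k/\eta$ with probability at most $\eta d^{-k}$. By (6) and a union bound, with probability at least $1-\eta$,
$$\max_{|S|=k}\Gamma(Z^S)\ge\theta\,(F_k(U)-\eta)_+^m . \tag{8}$$

By (7), the law of $Z^S$ is at most $M^k\nu^{\otimes d}$. Lemma 3 and Markov's inequality show that, except with probability $(dM)^k\zeta/\tau^2=\eta$,
$$\max_{|S|=k}|\widehat\Gamma(Z^S)-\Gamma(Z^S)|\le\tau . \tag{9}$$

Suppose (8) and (9) hold and $F_k(U)\ge2\eta$. Then
$$bF(Z^{\widehat S})^m\ge\Gamma(Z^{\widehat S})\ge\theta(F_k(U)-\eta)^m-2\tau\ge\frac\theta2(F_k(U)-\eta)^m .$$
By the choice of $m$, it follows that $F(Z^{\widehat S})\ge(1-\eta)(F_k(U)-\eta)\ge F_k(U)-2\eta$. The bound $F(Z^{\widehat S})\ge F_k(U)-2\eta$ is trivial when $F_k(U)<2\eta$. The exceptional events add at most $2\eta$ to the expectation. $\blacksquare$

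### Proof of Theorem 3

**Part (a).** Put $\eta=\epsilon/6$ and $t=\eta K/(2d)$. Fix $q$ with $\Pr(f(X)\ge q)\ge\epsilon$, and let $A=\{f\ge q-\epsilon\}$.

*Step 1: the kept observations.* Their covariate density $\ell$ is $B$ times the probability that an observation at $x$ wins its batch. Thus $\ell\le B$, and $\ell$ is nondecreasing in each coordinate.

As $B\to\infty$, with probability tending to one, at least $\epsilon B/2$ members of a batch have $f\ge q$. The maximum of $r$ independent standard normals, minus $\sqrt{2\log r}$, tends to zero in probability. So, again with probability tending to one, the largest noise among those members is within $\epsilon$ of the largest noise in the batch. The winner then lies in $A$. These limits are uniform in $f,q,d$, and we can fix $B=B(\epsilon,\sigma)$ with $\int_A\ell\ge1-\eta$.

*Step 2: a slight enlargement of $A$ nearly depends on few covariates.* For $0\le r\le t$, let $\nu_r$ have density $(1+r)(u/e)^r\le1$ on $[0,1)$ and mass $1-e^{-r}$ at $1$. The random raising in the algorithm sends the uniform law to $\nu_t$. The quantile function of $\nu_r$ is
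$$s_r(u)=\min\{1,\ e(u/e)^{1/(1+r)}\},$$
which is nondecreasing in both $u$ and $r$. Apply it coordinatewise and let $A_r=\{x:s_r(x)\in A\}$. These are upward-closed sets with $A\subseteq A_r\subseteq A_t$ and $\operatorname{vol}(A_r)=\nu_r^{\otimes d}(A)$.

Consider an axis-parallel line that meets $A$. Its part outside $A$ is an initial interval that omits $1$. If this interval has endpoint $\vartheta$, its $\nu_r$-mass is $\mu=e(\vartheta/e)^{1+r}$, and
$$-\partial_r\mu=\frac{\mu\log(e/\mu)}{1+r}.$$
On the corresponding line, $A_r$ is a threshold at $\mu$. Flipping the $j$th binary digit crosses this threshold with probability at most $2\min\{\mu,2^{-j}\}$. The sum over $j$ is at most $4\mu\log(e/\mu)$. Lines that miss $A$ contribute neither influence nor derivative.

The map $r\mapsto\nu_r$ is continuously differentiable in total variation, so the product rule applies to $\nu_r^{\otimes d}(A)$. It shows that $\mathbf 1_{A_r}$, as a function of all binary digits, has total influence at most $8\frac{\mathrm d}{\mathrm dr}\operatorname{vol}(A_r)$. By the mean value theorem, this is at most $8/t$ for some $r\in(0,t)$. Theorem 4 then supplies a set $A'$, depending only on covariates in a set $J$, with
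$$\operatorname{vol}(A_r\triangle A')\le\eta/B,\qquad|J|\le\Lambda:=\exp(C_1/t),$$
where $C_1=C_1(\epsilon,\sigma)$.

*Step 3: only covariates with a visible mean shift are needed.* Set
$$\tau=\frac{\eta}{4\Lambda},\qquad c_i=\int(x_i-\tfrac12)\,\ell(x)\,\mathrm dx,\qquad J'=\{i\in J:c_i\ge\tau\}.$$
A step function $\mathbf 1\{u>\vartheta\}$ has mean absolute deviation $2\vartheta(1-\vartheta)$, and its covariance with $u$ is $\vartheta(1-\vartheta)/2$. A bounded nondecreasing function is almost everywhere a constant plus a positive mixture of steps. Hence averaging $\ell$ over coordinate $i$ changes it by at most $4c_i$ in $L^1$.

Let $\ell_J$ denote $\ell$ averaged over all coordinates outside $J$, and define $\ell_{J'}$ likewise. The averaging operators commute and contract $L^1$, so $\|\ell_J-\ell_{J'}\|_1\le4\Lambda\tau=\eta$. All these densities are at most $B$, and $\int_{A'}\ell_J=\int_{A'}\ell$. Therefore
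$$\int_{A_r}\ell_{J'}\ge\int_{A'}\ell_{J'}-\eta\ge\int_{A'}\ell-2\eta\ge\int_{A_r}\ell-3\eta\ge1-4\eta .$$
Under $\ell_{J'}$, the coordinates outside $J'$ are independent and uniform. Since $A_r\subseteq A_t$ is upward closed, a vector with ones on $J'$ and independent $\nu_t$ coordinates elsewhere lies in $A$ with probability at least $1-4\eta$.

*Step 4: screening and sparsity.* Take $n_0=\lceil8\tau^{-2}\log(4\Lambda/t)\rceil$, so that $n=Bn_0=\exp(O(d/K))$. No parameter depends on $f$ or $q$. By Hoeffding's inequality,
$$\Pr(J'\not\subseteq\mathcal I)\le\Lambda e^{-n_0\tau^2/2}\le\eta .$$
Likewise, a covariate with $c_i\le\tau/4$ enters $\mathcal I$ with probability at most $e^{-n_0\tau^2/8}\le t/4$.

Bessel's inequality gives $12\sum_ic_i^2\le\int\ell^2\le B$. So at most $2B/\tau^2=\exp(O(d/K))$ covariates have $c_i>\tau/4$. For large $C$, the condition $K\ge Cd/\log d$ makes this number at most $\sqrt d\le td/2$.

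The random raising changes at most $td$ covariates on average. The expected total number of changes is thus at most $2td=\eta K$, and the budget is exceeded with probability at most $\eta$. Altogether, $\Pr(T(X)\notin A)\le6\eta=\epsilon$.

**Part (b).** Use the prior from Theorem 1 with $\eta=0.1$ and $w=\lfloor1/(\kappa\delta)\rfloor$. Here $\delta\le2K/d\le2c$. For small $c$, the width $w$ is large and $n\le e^{w/50}$. Lemma 1 then gives $\Pr(f(T(X))>0)\le0.1$.

Let $\mu_f=\operatorname{vol}\{f=1\}$. Lemma 2 with $k=0$ gives
$$\mathbb E\mu_f\ge0.95\,(1-e^{-0.05/e})>0.017 .$$
For fixed $x,x'$, let $\mathcal A,\mathcal A'$ be the families of $w$-sets with $\phi_R(x)=1$ and $\phi_R(x')=1$, respectively. The events $f(x)=1$ and $f(x')=1$ have covariance
$$(1-\pi)^{|\mathcal A\cup\mathcal A'|}\big(1-(1-\pi)^{|\mathcal A\cap\mathcal A'|}\big)\le\min\{1,\ \pi|\mathcal A\cap\mathcal A'|\}.$$
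Integrating over $x,x'$ and using (3) gives $\operatorname{Var}\mu_f\le2e^{-w/20}$. For small $c$, Chebyshev's inequality shows that $\mu_f\ge0.01$ with prior probability at least $1/2$. Some such $f$ must satisfy $\Pr(f(T(X))>0\mid f)\le0.2$. $\blacksquare$
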